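# The Sharp Rank Limit of Tensor Neural Networks for the Helium Ground State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jin and Xie compute the helium ground state with a tensor neural network (TNN) of rank $p$ in the variables $r_1,r_2,\theta$. We determine how far this ansatz can go. For the exact two-electron Hamiltonian with nuclear charge $Z>1$ and unrestricted one-dimensional factors, the least energy error at rank $p$ is asymptotic to $C_*p^{-3}$ as $p\to\infty$. The constant is an explicit integral of the ground state along the line where the electrons meet. The lower bound is independent of the subnetworks and of the training, and it holds even if only $r_1$ is separated from the other two variables. Sums of $p$ real products attain it asymptotically. In perimetric coordinates, by contrast, the least error decays faster than every power of $p$.

**Keywords.** Tensor neural network, CP rank, lower bound, helium atom, electron cusp, sharp constant.

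**AMS subject classifications.** 41A25, 41A63, 65N25, 81V45.

## 1 Introduction

A tensor neural network is a sum of $p$ products of one-dimensional networks. Wang, Jin and Xie [1] use this structure to split variational losses into one-dimensional integrals, which Gauss quadrature evaluates very accurately. Wider subnetworks and better training then leave the rank $p$ as the remaining limit on accuracy. They point out that no general relation between $p$ and the error is known.

One of their examples is the helium ground state. Its variables are the distances $r_1,r_2$ of the electrons from the nucleus and the angle $\theta$ between them, and the rank is $p=20$. The repulsion $1/r_{12}$ has infinite rank in these variables, which the authors handle with a truncated Legendre expansion. We ask what the same singularity does to the rank of the solution.

Approximation by sums of products has been studied over smoothness classes [2], and rank lower bounds are known for antisymmetric tensor product functions [3]. Neither determines the error for a given eigenfunction. The closest results come from quantum chemistry, where Kato's cusp [4] governs the convergence of several expansions. Hill [5] found the $L^{-3}$ energy error, with its constant, for the expansion in Legendre polynomials up to degree $L$; see Goddard [6] for a rigorous analysis. That expansion fixes the angular factors and leaves the dependence on $(r_1,r_2)$ free. Sobolev [7, 8] found the eigenvalue asymptotics of the one-particle density and kinetic energy density operators. These are matrix problems that separate one electron from the others. A TNN separates three scalar variables, all its factors are free, and no singular value decomposition describes its minimizers.

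The aim of this paper is to solve this nonlinear problem to leading order. Let $E$ be the ground state energy, $\psi$ the normalized positive ground state, and $E_p$ the infimum of the Rayleigh quotient over functions of rank $p$ in $r_1,r_2,\theta$. We prove that

$$
\lim_{p\to\infty}p^3(E_p-E)=C_*:=\frac{8}{3\pi^2}\left(\int_0^\infty\sqrt{r\,\psi_0(r)}\,dr\right)^4,\tag{1.1}
$$

where $\psi_0(r)$ is the value of $\psi$ at $r_1=r_2=r$, $\theta=0$. We know of no earlier lower bound or asymptotic law for this trial set. We also show that the perimetric coordinates used by Pekeris [9] remove the obstruction.

Freezing the cusp amplitude on short intervals is an idea from Birman and Solomyak [10] and Sobolev [7]. The trace argument in the lower bound adapts that of Li and Yau [11]. Dyadic approximation along the cusp appears in Flad, Hackbusch and Schneider [12]. The observation specific to our problem is that, in logarithmic radii, each Fourier mode of the cusp is a product in all three variables. For this reason the matrix lower bound can be reached by a TNN.

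Section 2 defines the trial sets and describes the ground state. Section 3 proves the lower bound, and Section 4 constructs approximations that match it. Section 5 treats perimetric coordinates, and Section 6 concludes.

## 2 TNN for the helium ground state

### 2.1 The eigenvalue problem and the trial sets

For $x=(x_1,x_2)\in\mathbb R^3\times\mathbb R^3$, put $r_i=|x_i|$ and $r_{12}=|x_1-x_2|$. Fix $Z>1$; helium has $Z=2$. Let

$$
H=-\tfrac12\Delta-\frac Z{r_1}-\frac Z{r_2}+\frac1{r_{12}}.
$$

We write $\mathcal R$ for its Rayleigh quotient, $q$ for the quadratic form of $H-E$, and $\|\cdot\|$ for the $L^2(\mathbb R^6)$ norm. We also set $T(F)=\frac12\|\nabla F\|^2$ and $\|F\|_{H^1}^2=2T(F)+\|F\|^2$.

Let $\mathcal M_p$ and $\mathcal S_p$ consist of the nonzero functions in $H^1(\mathbb R^6)$ of the forms

$$
\sum_{j=1}^p\phi_{1,j}(r_1)\phi_{2,j}(r_2)\phi_{3,j}(\theta)
\qquad\text{and}\qquad
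\sum_{j=1}^p\phi_j(r_1)\Phi_j(r_2,\theta),
$$

respectively, with real, locally square integrable factors. Then $\mathcal M_p\subset\mathcal S_p$ and $E_p=\inf_{\mathcal M_p}\mathcal R$. Every nonzero rank-$p$ TNN in $H^1(\mathbb R^6)$ belongs to $\mathcal M_p$, including those with the factors $e^{-r_i}$ used in [1].

We use three known properties of the ground state. A dilation converts the normalization of [14, 15] into ours.

**(P1)** The eigenvalue $E$ is isolated and simple. The function $\psi$ is locally Lipschitz and everywhere positive, and $\psi\le Ce^{-c|x|}$. It is invariant under simultaneous orthogonal transformations of $x_1,x_2$ and under their exchange [4, 13].

**(P2)** For every multi-index $\alpha$ with $|\alpha|\ge1$, almost everywhere,

$$
|\partial_{x_i}^\alpha\psi|\le C_\alpha\min(r_i,r_{12})^{1-|\alpha|}e^{-c_\alpha|x|},\qquad
|(\partial_{x_1}+\partial_{x_2})^\alpha\psi|\le C_\alpha\min(r_1,r_2)^{1-|\alpha|}e^{-c_\alpha|x|}.
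$$

The first estimate is [14, Corollary 1.3(i)]. The second is the $L^\infty$ case of [14, Proposition 1.10] with $Q=\{1,2\}$, combined with the decay of $\psi$ and $\nabla\psi$.

**(P3)** Near each point with $x_1=x_2\ne0$, we have $\psi=\psi^{(1)}+r_{12}\psi^{(2)}$ with $\psi^{(1)},\psi^{(2)}$ real analytic [15, Theorem 1.4]. Away from all collisions, $\psi$ is smooth.

Since $\Delta r_{12}=4/r_{12}$, cancellation of the unbounded terms in $H\psi=E\psi$ gives Kato's condition $\psi^{(2)}=\psi^{(1)}/2$ on $x_1=x_2$.

The eigenvalue equation and Hardy's inequality give

$$
\mathcal R(F)-E=\frac{q(F-\psi)}{\|F\|^2},\qquad |q(F)-T(F)|\le C\|F\|\,\|F\|_{H^1}.\tag{2.1}
$$

By (P1), $q(F)\ge c\|F\|^2$ when $F\perp\psi$. Moreover, for bounded $B\subset\mathbb R^6$ and $F\in H^1$,

$$
q(F)\ge\frac12\int_B\Big|\nabla F-F\frac{\nabla\psi}{\psi}\Big|^2dx.\tag{2.2}
$$

Indeed, for $F\in C_c^\infty$, testing the equation with $F^2/\psi$ gives equality with $\mathbb R^6$ in place of $B$. The general case follows by density.

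### 2.2 The cusp in logarithmic variables

Put

$$
t_i=\log r_i,\qquad t=\tfrac12(t_1+t_2),\qquad s=t_1-t_2,\qquad \rho=\sqrt{s^2+\theta^2},
$$

and write $\partial_i=\partial/\partial t_i$. For rotation invariant functions, $dx=8\pi^2r_1^3r_2^3\sin\theta\,dt_1dt_2d\theta$ and

$$
T(F)=4\pi^2\sum_{(\partial,\omega)}\int|\partial F|^2\,\omega\sin\theta\,dt_1dt_2d\theta.\tag{2.3}
$$

The sum runs over the four pairs

$$
(\partial_1,\,r_1r_2^3),\quad(\partial_\theta,\,r_1r_2^3),\quad(\partial_2,\,r_1^3r_2),\quad(\partial_\theta,\,r_1^3r_2).\tag{2.4}
$$

Define $u(t_1,t_2,\theta)=\psi\big(r_1(1,0,0),\,r_2(\cos\theta,\sin\theta,0)\big)$ for $-1\le\theta\le\pi+1$. Put

$$
\bar u=\psi_0(e^t),\qquad a(t)=\tfrac12e^t\psi_0(e^t)>0.
$$

In this notation,

$$
C_*=\frac{32}{3\pi^2}\left(\int_{\mathbb R}\big(a(t)^2e^{4t}\big)^{1/4}dt\right)^4.\tag{2.5}
$$

Fix a smooth cutoff $\zeta$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Split $u=u^{\rm c}+u^{\rm s}$, where $u^{\rm c}=\zeta(\rho)(u-\bar u)$. Throughout, $D^k$ denotes any one of the pure derivatives $\partial_1^k,\partial_2^k,\partial_\theta^k$.

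**Lemma 1.** *(i) For each $k\ge0$ there are $C,c>0$ such that*

$$
|D^ku^{\rm s}|\le Ce^{-c(r_1+r_2)},\qquad |D^ku^{\rm c}|\le C\rho^{1-k}e^{-cr_1}.
$$

*(ii) On bounded sets of $(t_1,t_2)$, every partial derivative of order $k\ge0$ of $u-\bar u-a(t_1)\rho$ is $O(\rho^{2-k})$.*

*Proof.* We have

$$
r_{12}^2=e^{2t}\big(4\sinh^2(s/2)+4\sin^2(\theta/2)\big).\tag{2.6}
$$

Hence $r_{12}\ge c\max(r_1,r_2)\min(1,\rho)$. Varying one of $t_1,t_2,\theta$ moves only one electron $x_i$, along a curve whose derivatives all have length $r_i$. The chain rule and (P2) therefore give

$$
|D^ku|\le C\min(1,\rho)^{1-k}e^{-c(r_1+r_2)},\qquad k\ge1.
$$

Integrating the case $k=1$ from $(t,t,0)$ gives $|u-\bar u|\le C\rho e^{-cr_1}$ for $\rho\le1$.

By (P3), the second estimate in (P2) extends by continuity to $x_1=x_2\neq0$. Thus $|D^k\bar u|\le Ce^{-cr_1}$ for $\rho\le1$. Since $u^{\rm s}=(1-\zeta)u+\zeta\bar u$, part (i) follows from the product rule.

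For (ii), call a function *of order $\gamma$* if its derivatives of each order $k$ are locally $O(\rho^{\gamma-k})$. By (2.6), $r_{12}-e^t\rho$ is of order $3$. Expand the two analytic functions in (P3) in $(s,\theta)$ and use Kato's condition. This gives

$$
u=\bar u+b_1(t)s+b_2(t)\theta+a(t)\rho+\text{a function of order }2.
$$

Since $u$ is even in $s$ and in $\theta$, both $b_1$ and $b_2$ vanish. Finally, $(a(t)-a(t_1))\rho$ is of order $2$. ∎

For $0<\delta<1$, define the model cusp $K(s,\theta)=\zeta(\rho/\delta)\rho$. For a function $k(s,\theta)$, put

$$
\widehat k(\xi,\theta)=\int e^{-i\xi s}k(s,\theta)\,ds,\qquad
\sigma_k(\xi)=\int_0^\infty|\widehat k(\xi,\theta)|^2\,\theta\,d\theta.
$$

**Lemma 2.** *For fixed $\delta$, as $|\xi|\to\infty$,*

$$
\sigma_K\sim\tfrac83\xi^{-6},\qquad \sigma_{\partial_sK}\sim\tfrac83\xi^{-4},\qquad \sigma_{\partial_\theta K}\sim\tfrac43\xi^{-4}.
$$

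*Proof.* Regard $K$ as a radial function of $(s,\eta)\in\mathbb R\times\mathbb R^2$, with $|\eta|=\theta$. Its bi-Laplacian is $-8\pi$ times the Dirac mass, plus a function in $C_c^\infty$. Its three-dimensional Fourier transform is therefore $-8\pi(\xi^2+|v|^2)^{-2}$ at large frequencies, up to a rapidly decreasing term.

By Plancherel's theorem in $\eta$, the three quantities are asymptotic to

$$
\frac8\pi\int_{\mathbb R^2}\frac{w}{(\xi^2+|v|^2)^4}\,dv,\qquad w=1,\ \xi^2,\ |v|^2,
$$

respectively. Now use $\int_{\mathbb R^2}(\xi^2+|v|^2)^{-m}dv=\pi|\xi|^{2-2m}/(m-1)$. ∎

## 3 Lower bound for TNN

In this section, *rank* means the rank of a kernel with respect to the splitting $t_1\,|\,(t_2,\theta)$. We first treat a translation invariant kernel.

**Lemma 3.** *Let $I_1,\dots,I_m$ be closed intervals of length $h$ whose closed $\delta$-neighborhoods $I_\nu'$ are disjoint. Put $X=\bigcup I_\nu$ and $Y=(\bigcup I_\nu')\times(0,\delta)$. Let $k$ be real and bounded, vanish for $\rho>\delta$, and satisfy $\sigma_k\sim\kappa\xi^{-4}$ with $\kappa>0$. For positive continuous functions $\alpha,\beta$, set*

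$$
\tau_n^2=\inf_{\operatorname{rank}M\le n}\int_{X\times Y}|k(t_1-t_2,\theta)-M|^2\,\alpha(t_1)\beta(t_2)\,\theta\,dt_1dt_2d\theta.
$$

*Then, with $c_\nu=\min_{I_\nu}\alpha\cdot\min_{I_\nu'}\beta$,*

$$
\liminf_{n\to\infty}n^3\tau_n^2\ge\frac{\kappa}{3\pi^4}\Big(h\sum_\nu c_\nu^{1/4}\Big)^4.
$$

*Proof.* Replace $\alpha$ and $\beta$ by their minima on each interval, and absorb their square roots into both kernels. This preserves rank. The quantity $\tau_n$ is then at least the Hilbert–Schmidt distance from the operator

$$
\mathcal A:L^2(X)\to L^2(Y,\theta\,dt_2d\theta),\qquad
\mathcal Af=\sum_\nu\sqrt{c_\nu}\int_{I_\nu}k(t_1-t_2,\theta)f(t_1)\,dt_1,
$$

to the operators of rank at most $n$.

The summands of $\mathcal Af$ have disjoint supports. With $e_{\nu,\xi}=\mathbf 1_{I_\nu}e^{i\xi t_1}$, Plancherel's theorem gives

$$
\|\mathcal Af\|^2=\frac1{2\pi}\sum_\nu c_\nu\int\sigma_k(\xi)\,|\langle f,e_{\nu,\xi}\rangle|^2d\xi.\tag{3.1}
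$$

Let $M$ have rank at most $n$, and let $\Pi$ be the orthogonal projection onto $(\ker M)^\perp$. The functions $m_\nu(\xi)=\|\Pi e_{\nu,\xi}\|^2/h$ satisfy

$$
0\le m_\nu\le1,\qquad \frac h{2\pi}\sum_\nu\int m_\nu\,d\xi=\operatorname{rank}\Pi\le n.
$$

Summing (3.1) over an orthonormal basis of $\ker M$, we obtain, for every $\lambda>0$,

$$
\|\mathcal A-M\|_{\rm HS}^2\ge\frac h{2\pi}\sum_\nu\int c_\nu\sigma_k\,(1-m_\nu)\,d\xi
\ge\frac h{2\pi}\sum_\nu\int\min(c_\nu\sigma_k,\lambda)\,d\xi-\lambda n.
$$

The last step uses $z(1-m)\ge\min(z,\lambda)-\lambda m$ for $z\ge0$ and $0\le m\le1$.

As $\lambda\to0$, the $\nu$th integral on the right is asymptotic to $\frac83(c_\nu\kappa)^{1/4}\lambda^{3/4}$. Put $S=\frac h\pi\sum_\nu(c_\nu\kappa)^{1/4}$ and choose $\lambda=(S/n)^4$. The right side becomes $(\frac13+o(1))S^4n^{-3}$, as required. ∎

The potential energy could in principle cancel part of the kinetic error. The next proof uses (2.2) and compactness to show that it cannot do so at leading order.

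**Theorem 1.** *For $Z>1$,*

$$
\liminf_{p\to\infty}p^3\Big(\inf_{\mathcal S_p}\mathcal R-E\Big)\ge C_*,\qquad
\liminf_{p\to\infty}p^3\inf_{\Psi\in\mathcal S_p}\|\psi-\Psi\|_{H^1}^2\ge2C_*.
$$

*Proof.* Suppose that $\Psi_p\in\mathcal S_p$ and $p^3(\mathcal R(\Psi_p)-E)\to\Lambda<\infty$ along a sequence of ranks. We must show that $\Lambda\ge C_*$.

By the spectral gap, we may scale $\Psi_p$ so that $\Psi_p-\psi\perp\psi$ for large $p$. The gap and (2.1) then show that

$$
w_p=p^{3/2}(\Psi_p-\psi)
$$

is bounded in $H^1$ and that $q(w_p)\to\Lambda$. By Rellich's theorem, we may assume that $w_p$ converges in $L^2_{\rm loc}(\mathbb R^6)$.

Fix $A>0$ and put $Q=[-A,A]^2\times(0,\pi)$. Write $\|\cdot\|_\omega$ for the norm of $L^2(Q,\omega\sin\theta)$. By (2.2) and (2.3),

$$
q(w_p)\ge4\pi^2\sum_{(\partial,\omega)}\big\|p^{3/2}(\partial\Psi_p-\partial u)-G_p\big\|_\omega^2,
\qquad G_p=w_p\frac{\partial u}{u}.\tag{3.2}
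$$

Fix one pair from (2.4) and a small $h>0$, and take $\delta=h^2$ in the definition of $K$. We examine the three kernels in (3.2).

First, $\partial\Psi_p$ has rank at most $p$. To see this, test it against a product $f(t_1)g(t_2,\theta)$ and integrate by parts. The derivative falls on just one of the two test factors, so the rank cannot increase.

Second, $\partial u/u$ is bounded on $Q$, so $G_p$ converges in $\|\cdot\|_\omega$. For every $\epsilon>0$, there is thus one kernel of finite rank that lies within $\epsilon$ of $G_p$ for all large $p$.

Third, Lemma 1(ii) shows that $g=\partial u-a(t_1)\partial K$ is bounded and satisfies $|\partial_1^2g|\le C/\rho$ on $Q$. Since $\int_Q\rho^{-2}\theta<\infty$, piecewise linear interpolation in $t_1$ at $n$ equally spaced nodes approximates $g$ with rank at most $n$ and error $O(n^{-2})$. For $n=\lceil p^{7/8}\rceil$, the rank is $o(p)$ and the error is $o(p^{-3/2})$.

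Combining these facts and letting $\epsilon\to0$, we get

$$
\liminf_p\big\|p^{3/2}(\partial\Psi_p-\partial u)-G_p\big\|_\omega
\ge\liminf_n\,n^{3/2}\inf_{\operatorname{rank}M\le n}\|a(t_1)\partial K-M\|_\omega.\tag{3.3}
$$

Place as many intervals of length $h$ as possible in $[-A+\delta,A-\delta]$, separated by gaps $3\delta$. Dividing $M$ by $a(t_1)$ preserves its rank. We may therefore apply Lemma 3 with $k=\partial K$ and $\alpha(t_1)\beta(t_2)=a(t_1)^2\omega$, using $\sin\theta\ge(1-\delta^2)\theta$ on $(0,\delta)$.

As $h\to0$, for each of the four pairs,

$$
h\sum_\nu c_\nu^{1/4}\longrightarrow\int_{-A}^A(a^2e^{4t})^{1/4}dt.
$$

By Lemma 2, the four values of $\kappa$ add up to $8$. Thus (3.2) and (3.3) give

$$
\Lambda\ge4\pi^2\cdot\frac8{3\pi^4}\left(\int_{-A}^A(a^2e^{4t})^{1/4}dt\right)^4.
$$

Letting $A\to\infty$ and using (2.5) proves the first assertion. For the second, start from $\|\psi-\Psi_p\|_{H^1}^2\ge2T(\Psi_p-\psi)$ and repeat the argument with $G_p=0$. ∎

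**Remark 1.** Up to exchanging the electrons, $\mathcal S_p$ contains all Tucker and tensor train functions in $H^1$ of these three variables whose ranks are at most $p$. The lower bound applies to those formats as well.

## 4 Construction of asymptotically optimal TNN

From now on, *rank* means the number of real products of three one-dimensional functions. Let $\varepsilon_n(F)$ be the infimum of $\|F-G\|_{H^1}$ over functions $G$ of rank at most $n$ in $t_1,t_2,\theta$. We require the factors to be Lipschitz and the first two to have compact support, so that $G\in H^1(\mathbb R^6)$. Fix a smooth $\varphi\geq0$ supported in $[-1,1]$ with $\sum_{\nu\in\mathbb Z}\varphi(\cdot-\nu)=1$.

### 4.1 Approximation of the remainder

**Lemma 4.** *Let $L\ge1$ be an integer. Suppose that $f$ is smooth and supported in $[-5,5]^3$, and that its pure derivatives of orders $0,\dots,3L+4$ are bounded by $1$. For every $n\ge0$ there is a smooth $g$ of rank at most $n$, with factors supported in $[-6,6]$, such that*

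$$
\|f-g\|_{C^1}\le C_L(1+n)^{-L}.
$$

*Proof.* Expand $f$ in a Fourier series on $[-7,7]^3$. Integration by parts in the variable with the largest frequency gives $|\widehat f_k|\le C(1+|k|)^{-3L-4}$. Truncation to $|k|_\infty\le N$ has $C^1$ error $O(N^{-3L})$, and it is a real combination of $(2N+1)^3$ products of sines and cosines. Multiply it by a product cutoff equal to $1$ on $[-5,5]^3$. For small $n$, take $g=0$. ∎

We also need a summation rule. If $F=\sum_{\nu\in\mathbb Z^m}F_\nu$, then

$$
\varepsilon_n(F_\nu)\le Be^{-|\nu|/2}(1+n)^{-L}\ \text{ for all }\nu\text{ and }n\geq0
\quad\Longrightarrow\quad\varepsilon_p(F)\le C_{L,m}Bp^{-L}.\tag{4.1}
$$

To prove it, give $F_\nu$ the rank $\lfloor c_0pe^{-|\nu|/(4L)}\rfloor$, with $c_0$ so small that the ranks add up to at most $p$. Then add the errors.

**Lemma 5.** *Let $\gamma\in\{1,2\}$ and $\nu\in\mathbb Z$. Suppose that $f$ is smooth for $\rho>0$ and vanishes unless $\rho\le1$ and $|t_1-\nu|\le1$. If $|D^kf|\le B\rho^{\gamma-k}$ for $0\le k\le22$, then*

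$$
\varepsilon_n(f)\le CB(e^{2\nu}+e^{3\nu})(1+n)^{-\gamma-1/2},
$$

*where $C$ is independent of $f,\nu,n$.*

*Proof.* For $j\ge0$ and $l\in\mathbb Z$, put

$$
f_{jl}=\varphi(2^jt_1-l)\,\big[\zeta(2^{j-1}\rho)-\zeta(2^j\rho)\big]f.
$$

These functions add up to $f$ for $\rho>0$. Only $O(2^j)$ of them are nonzero at level $j$. Each lies in a cube of half-side $3\cdot2^{-j}$ centered at $(l2^{-j},l2^{-j},0)$, and $|D^kf_{jl}|\le CB2^{-j(\gamma-k)}$.

Rescale and apply Lemma 4 with $L=6$ and rank $n_j$. The error and its first derivatives are bounded by $CB2^{-j(\gamma-1)}(1+n_j)^{-6}$.

At a fixed level, the supports of the errors have bounded overlap. Their union has measure $O(2^{-3j})$ with respect to $\sin\theta\,dt_1dt_2d\theta$, and $r_1,r_2\le Ce^\nu$ on it. By (2.3), the $H^1$ error at level $j$ is therefore at most

$$
CB(e^{2\nu}+e^{3\nu})\,2^{-j(\gamma+1/2)}(1+n_j)^{-6}.\tag{4.2}
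$$

Choose $n_j=\lfloor2^{(J-j)/2}\rfloor$, which is zero for $j>J$. The total rank is at most $C\sum_{j\le J}2^j2^{(J-j)/2}\le C2^J$. Since $\gamma+\frac12<3$, the sum of (4.2) over $j$ is at most $CB(e^{2\nu}+e^{3\nu})2^{-J(\gamma+1/2)}$.

Taking $2^J$ proportional to $n$ proves the estimate. For small $n$, use $n_j=0$ at every level. ∎

For an integer $A\ge1$, define

$$
a_A=a\sum_{|\nu|\le A}\varphi(\cdot-\nu),\qquad u_A=a_A(t_1)K(t_1-t_2,\theta).
$$

**Lemma 6.** *There is a constant $C$, independent of $A$ and $\delta$, such that*

$$
\limsup_{p\to\infty}p^{3/2}\varepsilon_p(u-u_A)\le Ce^{-A/2}.
$$

*Proof.* We have

$$
u-u_A=u^{\rm s}+\sum_{|\nu|\le A}\varphi(t_1-\nu)\big(u^{\rm c}-a(t_1)K\big)+\sum_{|\nu|>A}\varphi(t_1-\nu)u^{\rm c}.
$$

Give each of the three terms one third of the rank.

For $u^{\rm s}$, use the partition $\varphi(t_1-\nu_1)\varphi(t_2-\nu_2)$ and a cutoff in $\theta$ equal to $1$ on $[0,\pi]$. By Lemmas 1(i) and 4, each piece has rank-$n$ error at most

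$$
C(1+n)^{-2}\prod_{i=1}^2e^{\nu_i/2}(1+e^{\nu_i})\exp(-ce^{\nu_i})\le C(1+n)^{-2}e^{-|\nu|/2}.
$$

Hence $\varepsilon_p(u^{\rm s})=O(p^{-2})$ by (4.1).

The second term is a finite sum. By Lemma 1(ii), each summand satisfies Lemma 5 with $\gamma=2$. Its error is $O_{A,\delta}(p^{-5/2})$.

In the third term, Lemma 1(i) and Lemma 5 with $\gamma=1$ bound the error of the $\nu$th summand by

$$
Ce^{-|\nu|}(1+n)^{-3/2}\le Ce^{-A/2}e^{-|\nu|/2}(1+n)^{-3/2}.
$$

A second use of (4.1) completes the proof. ∎

### 4.2 Approximation of the leading cusp

The lower bound has already accounted for the ranks needed to separate $r_1$. We now show that separating $r_2$ from $\theta$ costs nothing further at leading order.

**Theorem 2.** *For $Z>1$, the limit (1.1) holds, and*

$$
\lim_{p\to\infty}p^3\inf_{\Psi\in\mathcal M_p}\|\psi-\Psi\|_{H^1}^2=2C_*.
$$

*Both limits are unchanged if $\mathcal M_p$ is replaced by $\mathcal S_p$.*

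*Proof.* By Theorem 1, only the upper bounds for $\mathcal M_p$ remain. Fix $A$ and a small $h>0$. Put $\delta=h^2$ and $\ell=h+6\delta$.

For $\mu\in\mathbb Z$, let $\chi_\mu$ be the indicator of $[\mu h,(\mu+1)h]$ convolved with a nonnegative mollifier of radius $\delta$. Then $\sum_\mu\chi_\mu=1$ and $\int\chi_\mu=h$. Choose a smooth $0\le\widetilde\chi_\mu\le1$ that equals $1$ on $[\mu h-2\delta,(\mu+1)h+2\delta]$ and is supported in

$$
J_\mu=[\mu h-3\delta,(\mu+1)h+3\delta].
$$

Let $K^{\rm per}$ be the $\ell$-periodization of $K$ in $s$. If $t_1\in\operatorname{supp}\chi_\mu$ and $t_2\in J_\mu$, then $|s|\le h+4\delta<\ell-\delta$, so $K^{\rm per}=K$ there. Consequently,

$$
u_A=a_A(t_1)\sum_\mu\chi_\mu(t_1)\widetilde\chi_\mu(t_2)K^{\rm per}(s,\theta),\qquad
K^{\rm per}=\frac1\ell\sum_{k\in\mathbb Z}\widehat K(\xi_k,\theta)\cos(\xi_ks),
$$

where $\xi_k=2\pi k/\ell$.

In the $\mu$th term, keep the modes $|k|\le n_\mu$ and call the discarded tail $K_\mu$. The coefficients are real, even in $k$, and Lipschitz in $\theta$. Also,

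$$
\cos(\xi_ks)=\cos(\xi_kt_1)\cos(\xi_kt_2)+\sin(\xi_kt_1)\sin(\xi_kt_2).
$$

The retained part therefore has rank at most $2n_\mu+1$.

By Parseval's identity and Lemma 2, as $n_\mu\to\infty$,

$$
\int_0^\ell\!\!\int_0^\infty\big(|\partial_sK_\mu|^2+|\partial_\theta K_\mu|^2\big)\theta\,d\theta\,ds
\sim\frac1\ell\sum_{|k|>n_\mu}4\xi_k^{-4}\sim\frac{\ell^3}{6\pi^4n_\mu^3}.\tag{4.3}
$$

The corresponding integral of $|K_\mu|^2$ is $O(n_\mu^{-5})$.

Put $b_\mu=\max_{J_\mu}a_A^2\cdot\max_{J_\mu}e^{4t}$. Only the finitely many indices with $b_\mu>0$ contribute. For these, choose

$$
n_\mu=\left\lfloor\frac{p\,b_\mu^{1/4}}{2\sum_\nu b_\nu^{1/4}}\right\rfloor-1.
$$

For large $p$, the total rank is at most $p$. The error

$$
v_p=a_A(t_1)\sum_\mu\chi_\mu(t_1)\widetilde\chi_\mu(t_2)K_\mu
$$

satisfies $\|v_p\|=O(p^{-5/2})$. The terms of $\nabla v_p$ in which the derivative falls on $a_A$ or on a cutoff also have norm $O(p^{-5/2})$.

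For the remaining terms, convexity gives

$$
\Big|\sum_\mu\chi_\mu\widetilde\chi_\mu\,\partial K_\mu\Big|^2\le\sum_\mu\chi_\mu\widetilde\chi_\mu^2\,|\partial K_\mu|^2.
$$

For fixed $t_1$, the interval $J_\mu$ covers exactly one period in $s$. Using (2.3), (4.3) and $\sin\theta\le\theta$, we obtain

$$
\limsup_pp^3T(v_p)\le\lim_p\,8\pi^2\sum_\mu hb_\mu\frac{\ell^3p^3}{6\pi^4n_\mu^3}
=\frac{32}{3\pi^2}h\ell^3\Big(\sum_\mu b_\mu^{1/4}\Big)^4=:C_{A,h}.
$$

By (2.1), the same bound holds for $q(v_p)$. Since $0\le a_A\le a$, formula (2.5) gives $\limsup_{h\to0}C_{A,h}\le C_*$.

Now spend rank $\lfloor(1-\epsilon)p\rfloor$ on $u_A$ and rank $\lfloor\epsilon p\rfloor$ on $u-u_A$. The functional $q^{1/2}$ is a seminorm bounded by a multiple of the $H^1$ norm. By Lemma 6, the resulting $\Psi_p\in\mathcal M_p$ satisfy

$$
\limsup_pp^{3/2}q(\psi-\Psi_p)^{1/2}\le(1-\epsilon)^{-3/2}C_{A,h}^{1/2}+C\epsilon^{-3/2}e^{-A/2}.
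$$

The same estimate holds for $2^{-1/2}\|\psi-\Psi_p\|_{H^1}$. In particular, $\|\Psi_p\|\to1$. Apply (2.1), and let $h\to0$, then $A\to\infty$, then $\epsilon\to0$. ∎

**Remark 2.** After mollification, each factor above can be approximated in $C^1$ on a bounded interval by a sine network with one hidden layer [16]. Multiplying the radial networks by a cutoff, we see that actual TNNs approach the constant $C_*$ when their width is unrestricted.

**Remark 3.** The theorems concern the exact Rayleigh quotient. The computation in [1] truncates both the domain and the potential. Its value $-2.903781124$ lies below the benchmark $-2.903724377$, so it is not the exact quotient of a trial function.

For orientation only, the rough model $\psi_0(r)\approx1.37e^{-3.8r}$ gives $C_*\approx0.007$. This suggests a rank error near $10^{-6}$ at $p=20$. We do not prove this numerical estimate.

## 5 TNN in perimetric coordinates

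The obstruction comes from the fact that the line $r_1=r_2$, $\theta=0$ runs diagonally through the domain. Consider instead

$$
y_0=r_1+r_2-r_{12},\qquad y_1=r_1+r_{12}-r_2,\qquad y_2=r_2+r_{12}-r_1.
$$

These variables range over $(0,\infty)^3$, and the three two-particle collisions lie on the coordinate axes. We have $dx=2\pi^2r_1r_2r_{12}\,dy$. Since the $y_i$ are Lipschitz functions of $x$,

$$
\|F\|_{H^1}^2\le C\int\big(|F|^2+|\nabla_yF|^2\big)(1+|y|)^3dy.\tag{5.1}
$$

Write $\psi=U(y)$, and note that $|y|$ is comparable to $|x|$.

**Lemma 7.** *For $i=0,1,2$ and $k\ge0$,*

$$
|(y_i\partial_{y_i})^kU|\le C_ke^{-c_k|y|},\qquad|\partial_{y_i}U|\le Ce^{-c|y|}.
$$

*Proof.* The case $k=0$ is (P1). Varying $z=y_i$ moves one vertex $P$ of the triangle formed by the three particles, while the opposite side stays fixed. Place the ends of that side at $(\pm g,0,0)$. Then

$$
P=\big(\nu(g+z/2),\,b,\,0\big),\qquad b=\tfrac12\sqrt{(1-\nu^2)z(z+4g)},
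$$

where $g>0$ and $\nu\in(-1,1)$ depend only on the other two coordinates.

The distance from $P$ to the nearer end is $m=z/2+g(1-|\nu|)$. Thus $z\le2m$ and $b^2\le2zm$. It follows that $|(z\partial_z)^kP|\le C_km$ for $k\ge1$.

By (P2), a derivative of $\psi$ of order $j\ge1$ with respect to $P$ is bounded by $C_jm^{1-j}e^{-c_j|y|}$. When $P$ is the nucleus, this is the second estimate in (P2). The chain rule gives the first assertion.

By symmetry, $\psi$ is even in $b$. Hence $|\partial_b\psi|\le C(b/m)e^{-c|y|}$. For $b\le m/2$ this follows from the bound on second derivatives, and otherwise from the gradient bound. Since $|\partial_zb|\le b/z$,

$$
|\partial_zU|\le C\Big(1+\frac{b^2}{zm}\Big)e^{-c|y|}\le Ce^{-c|y|}.\qquad∎
$$

**Theorem 3.** *Let $Z>1$, and let $E_p^{\rm per}$ be the infimum of $\mathcal R$ over nonzero functions in $H^1(\mathbb R^6)$ of rank at most $p$ in $y_0,y_1,y_2$. For every $N$,*

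$$
0\le E_p^{\rm per}-E\le C_Np^{-N}.
$$

*Proof.* Fix $L$ and let $A$ be large. Define $\pi_A(y)=(\max(y_i,e^{-A}))_{i=0}^2$. The functions $U$ and $U\circ\pi_A$ differ only where some $y_i<e^{-A}$. By Lemma 7 and (5.1),

$$
\|U-U\circ\pi_A\|_{H^1}\le Ce^{-A/2}.
$$

Write $U$ in the variables $\tau_i=\log y_i$ and apply the partition $\prod_i\varphi(\tau_i-\nu_i)$. Keep the $O(A^3)$ pieces with $-A-1\le\nu_i\le2\log A+1$. By Lemmas 7 and 4, their sum has an approximation $G$ of rank $O(A^3n)$ with $C^1$ error $O(n^{-L})$. Both functions are supported in $|y|\le CA^2$.

Composition with $\log\pi_A$ preserves rank, and it converts derivatives in $\tau$ into derivatives in $y$ at a cost of at most $e^A$. On $\tau\in[-A,\infty)^3$, the discarded pieces vanish unless $|y|\ge A^2$. Therefore

$$
\|U-G\circ\log\pi_A\|_{H^1}\le C\big(e^{-A/2}+e^{A-cA^2}+A^6e^An^{-L}\big).
$$

For $n=\lceil e^{2A/L}\rceil$, the error is $O(e^{-A/2})$ and the rank is $O(e^{3A/L})$. By (2.1), $E_p^{\rm per}-E=O(p^{-L/3})$. Since $L$ is arbitrary, the theorem follows. ∎

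**Remark 4.** After multiplication by the volume element $r_1r_2r_{12}$, all coefficients in the Rayleigh quotient are polynomials in $y$. They have finite rank, so the integrals split into one-dimensional ones as in [1], with no expansion of $1/r_{12}$.

## 6 Conclusions

For the ground state of a two-electron atom with $Z>1$, we have determined the leading relation between the rank of a TNN in $r_1,r_2,\theta$ and its best energy error. The results have three consequences.

1. In these variables, energy accuracy $\epsilon$ requires rank $(1+o(1))(C_*/\epsilon)^{1/3}$ as $\epsilon\to0$. With unrestricted factors, this rank is also sufficient.
2. Separating all three variables is asymptotically as accurate as separating $r_1$ alone. Tucker or tensor train formats of the same rank cannot improve the constant.
3. Perimetric coordinates give convergence faster than every power of the rank, while keeping the integrals separable.

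The following questions remain open here.

1. How wide must the subnetworks be to approach $C_*$, and does training find such networks?
2. What is the exact rate in perimetric coordinates?

## References

[1] Y. Wang, P. Jin and H. Xie, Tensor neural network and its numerical integration, arXiv:2207.02754.

[2] D. Bazarkhanov and V. Temlyakov, Nonlinear tensor product approximation of functions, arXiv:1409.1403.

[3] Y. Wang, Y. Hu and X. Liu, Lower bound on the representation complexity of antisymmetric tensor product functions, arXiv:2501.05958.

[4] T. Kato, On the eigenfunctions of many-particle systems in quantum mechanics, Comm. Pure Appl. Math. 10 (1957).

[5] R. N. Hill, Rates of convergence and error estimation formulas for the Rayleigh–Ritz variational method, J. Chem. Phys. 83 (1985).

[6] B. D. Goddard, Rate of convergence of the configuration interaction model for the helium ground state, SIAM J. Math. Anal. 41 (2009).

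[7] A. V. Sobolev, Eigenvalue asymptotics for the one-particle density matrix, Duke Math. J. 171 (2022).

[8] A. V. Sobolev, Eigenvalue asymptotics for the one-particle kinetic energy density operator, J. Funct. Anal. 283 (2022).

[9] C. L. Pekeris, Ground state of two-electron atoms, Phys. Rev. 112 (1958).

[10] M. Sh. Birman and M. Z. Solomyak, Estimates of singular numbers of integral operators, Russian Math. Surveys 32 (1977).

[11] P. Li and S.-T. Yau, On the Schrödinger equation and the eigenvalue problem, Comm. Math. Phys. 88 (1983).

[12] H.-J. Flad, W. Hackbusch and R. Schneider, Best N-term approximation in electronic structure calculations. II. Jastrow factors, M2AN 41 (2007).

[13] M. Reed and B. Simon, Methods of Modern Mathematical Physics IV, Academic Press, 1978, Chapter XIII; B. Simon, Schrödinger semigroups, Bull. Amer. Math. Soc. 7 (1982).

[14] S. Fournais and T. Ø. Sørensen, Estimates on derivatives of Coulombic wave functions and their electron densities, arXiv:1803.03495.

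[15] S. Fournais, M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof and T. Ø. Sørensen, Analytic structure of many-body Coulombic wave functions, Comm. Math. Phys. 289 (2009), arXiv:0806.1004.

[16] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999).
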